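# Relational Learning from Fewer Samples than Relations: A Volume Growth Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2024) model pre-training as recovering a weighted hypergraph, up to a renaming of its nodes, from samples of its hyperedges. This prompts a question: *can the relational structure of a world be learned before most of its relations have been seen?* We show that it can, and that volume growth determines the rate. Consider a class of hypergraphs with bounded degrees and hyperedge sizes that excludes a minor and is closed under sub-hypergraphs and disjoint unions. Let $\Gamma(\rho)$ be the largest number of hyperedges in a ball of radius $\rho$. With $m$ unknown hyperedges, arbitrary weights and $N\le m$ samples, the minimax error is $\Theta(1/\rho_*)$, where $\rho_*$ is the first radius with $\rho^2\Gamma(\rho)\ge N\log m/m$. At $N=m$ the error has order $(\log m)^{-1/3}$ for paths, $(\log m)^{-1/4}$ for planar grids, and $1/\log\log m$ for binary trees. For general graphs of degree three, renaming saves only a constant factor.

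## 1. Introduction

A pre-training corpus records only some of the relations that hold in the world. Chen et al. (2024) give a framework for asking how much such a corpus reveals. The world is a hypergraph with $m$ weighted hyperedges, and each data point is a hyperedge drawn according to its weight. A learner achieves $\epsilon$-approximate relational learning if its output is within $\epsilon$ of the world after *some* bijection of the nodes (their Definition 4.4).

Their lower bound of $\Omega(m/\epsilon^2)$ samples (their Theorem 5.2) measures the error under the *true* bijection. It is proved by placing an arbitrary distribution on the edges of a path. Under that loss, the learner must know the weight of each named relation. The definition asks only for the shape of the world, so we ask: *how many samples does it take to learn a weighted hypergraph when its entities need not be named correctly?*

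The answer differs already on the path, where $\Theta\big(m/(\epsilon^3\log m)\big)$ samples are necessary and sufficient for small $\epsilon\gtrsim(\log m)^{-1/3}$. For fixed $\epsilon$, such a sample contains a vanishing fraction of the edges.

The exponent $3$ comes from a trade-off. Cutting the world into pieces of radius $\rho$ loses a fraction of order $1/\rho$ of its weight. Pooling similar pieces multiplies the effective sample size by $\log m$ divided by the volume of a piece. We show that this trade-off is optimal for every growth function.

The contributions are the following.

- We prove a lower bound, in terms of volume growth alone, for every bounded-degree class closed under sub-hypergraphs and disjoint unions.
- We match it up to constants for every such class that excludes a minor, for all $N\le m$. The learner is not told the hyperedges, and the weights are unrestricted. For other classes of polynomial growth, the bounds match up to a factor $O(\log\log m)$.
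- We show that graphs of degree three require $\Omega(m/\epsilon^2)$ samples even up to isomorphism. Thus the worst-case conclusion of Chen et al. holds under their definition, although their hard instance does not witness it.

## 2. Related Work

**Learning Distributions up to Relabeling.** If the hyperedges are disjoint and of equal size, the task is to estimate the sorted weight vector. Valiant & Valiant (2017) showed that this takes $\Theta(m/\log m)$ samples at fixed small accuracy. Han et al. (2018) obtained the rate $\sqrt{m/(N\log m)}$ in our regime. This is the case $\Gamma\equiv1$ of our result. Raghunathan et al. (2017) treat several populations on a common alphabet.

In these problems the units to be permuted are given in advance. In a hypergraph they overlap, and the learner must cut them out of a structure it has mostly not observed. Our proofs follow the approximation and moment-matching approach of this literature (Wu & Yang, 2016), and the idea of emulating a larger sample (Hao & Orlitsky, 2020).

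**Learning Graphs up to Isomorphism.** Newman & Sohler (2013) learn unweighted bounded-degree minor-free graphs by counting the pieces of a local partition (Hassidim et al., 2009). We use the same plan. Basu et al. (2021) study its dependence on $\epsilon$, and Elek (2019) considers unknown vertex weights. These works can query neighborhoods.

For unweighted graphs, local statistics can also be estimated from random samples (Monemizadeh et al., 2017; Klusowski & Wu, 2018). In our problem the sampling probabilities are unknown and are themselves the target. Fei (2026) studies the same sampling model for testing properties of the support. We know of no earlier minimax rates that track the geometry of a weighted graph learned up to isomorphism.

**Local Decompositions.** Our partition rule uses the merge-and-split method of Czygrinow et al. (2008), Levi & Ron (2015) and Chang (2023). Without an excluded minor we use the ball carving of Linial & Saks (1993).

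## 3. Preliminary

**Hypergraph.** Nodes come from a countably infinite set, and hyperedges are nonempty finite sets of nodes. A weighted hypergraph $\mathcal H$ has finitely many hyperedges, with positive weights $w(e)$. All other sets have weight zero. Define

$$
d(\mathcal H,\mathcal H')=\sum_e|w(e)-w'(e)|,\qquad d_{\cong}(\mathcal H,\mathcal H')=\min_\phi d(\phi(\mathcal H),\mathcal H'),
$$

where $\phi$ ranges over permutations of the nodes. The function $d_\cong$ satisfies the triangle inequality and is subadditive over node-disjoint unions.

Distances between hyperedges are measured in the *line graph*, where intersecting hyperedges are adjacent. The *incidence graph* joins each hyperedge to the nodes it contains.

**Notation.** Logarithms are natural, and $\hat f(\omega)=\int f(t)e^{i\omega t}dt$. The constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and "sufficiently large", depend only on the parameters $\Delta$ and $r$ introduced below.

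## 4. Framework for Recovery up to Isomorphism

**Abstraction 4.1 (Class of Worlds).** The hyperedges of the world form a member of a known class $\mathscr C$. The class has a nonempty member and is closed under isomorphism, deletion of hyperedges, and node-disjoint union. For some $\Delta\ge2$, every hyperedge has at most $\Delta$ nodes and every node lies in at most $\Delta$ hyperedges.

**Abstraction 4.2 (Data Generation).** The world $\mathcal H_0$ has at most $m$ hyperedges and total weight one. The dataset $D$ consists of $N$ independent hyperedges drawn according to the weights.

**Definition 4.3 (Risk of Relational Learning).** Over all possibly randomized learners $\mathcal A$, set

$$
R_{\mathscr C}(m,N)=\inf_{\mathcal A}\sup_{\mathcal H_0}\mathbb E\,d_\cong(\mathcal A(D),\mathcal H_0).
$$

Chen et al. require the output to have the same number $n$ of nodes as the world. When $n$ is known, this changes the risk by at most a factor of two, since we may replace the output by a nearest hypergraph on $n$ nodes. Between two such hypergraphs, $d_\cong$ is attained by a bijection of their node sets.

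**Definition 4.4 (Growth and Critical Radius).** For an integer $\rho\ge1$, let $B_\rho(e)$ be the set of hyperedges at distance less than $\rho$ from $e$. Let $\Gamma(\rho)$ be the maximum of $|B_\rho(e)|$ over all members of $\mathscr C$ and their hyperedges. The critical radius is

$$
\rho_*=\min\Big\{\rho\ge1:\ \rho^2\,\Gamma(\rho)\ge \frac{N\log m}{m}\Big\}.
$$

Note that $\Gamma(1)=1$ and $\Gamma(\rho+1)\le\Delta^2\Gamma(\rho)$.

## 5. Main Results for Data Efficiency

### 5.1. Lower Bound

**Theorem 5.1 (Lower Bound by Growth).** *Under Abstractions 4.1 and 4.2, for $m$ sufficiently large and $1\le N\le m$,*

$$
R_{\mathscr C}(m,N)\ge c/\rho_*.
$$

*This holds even if the learner is given the hyperedge set.*

The proof weights a largest ball so that breaking it apart is expensive. It then hides a word from a coset of a linear code in small variations of the weights. Two suitable cosets give worlds that are far from isomorphic but generate almost the same data.

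### 5.2. Matching Upper Bound

**Assumption 5.2 (Excluded Minor).** For some $r$, no incidence graph of a member of $\mathscr C$ has a $K_r$ minor.

This covers forests, planar graphs, and graphs of bounded genus or treewidth.

**Theorem 5.3 (Upper Bound by Pooling).** *Under Abstractions 4.1 and 4.2 and Assumption 5.2, for $m$ sufficiently large and $1\le N\le m$,*

$$
R_{\mathscr C}(m,N)\le C/\rho_*.
$$

Together, the theorems determine the risk up to constants, with no regularity condition on $\Gamma$. Informally, error $\epsilon$ costs $m\,\Gamma(\Theta(1/\epsilon))/(\epsilon^2\log m)$ samples, as long as this is below $m$. Writing $L=N\log m/m$, we obtain the following rates for $2\le L\le\log m$.

| Class | $\Gamma(\rho)$ | Order of the risk | At $N=m$ |
|---|---|---|---|
| Disjoint edges (known) | $1$ | $L^{-1/2}$ | $(\log m)^{-1/2}$ |
| Unions of paths | $2\rho-1$ | $L^{-1/3}$ | $(\log m)^{-1/3}$ |
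| Subgraphs of $\mathbb Z^2$ | $\Theta(\rho^2)$ | $L^{-1/4}$ | $(\log m)^{-1/4}$ |
| Forests, or planar graphs, of degree $\le3$ | $2^{\Theta(\rho)}$ | $1/\log L$ | $1/\log\log m$ |

The second row also gives the rate for the hard family of Chen et al. Their path may have zero weights, so it realizes every union of paths with at most $m/2$ edges.

The empirical hypergraph does not achieve these rates. With uniform weights and $N\le m$, it misses at least a quarter of the hyperedges on average, and no renaming restores them. Our estimator nevertheless uses only the empirical counts. It can therefore serve as the testing algorithm for any pre-trained model from which those counts can be read.

To prove Theorem 5.3, we imagine rounding the true weights at random and cutting the result into pieces by a local rule. The learner cannot do this. However, we choose the rounding so that the expected number of pieces of each type has an exactly unbiased estimator involving only observed hyperedges. The learner outputs the estimated number of copies of each piece.

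## 6. Main Results for General Worlds

Without Assumption 5.2, the same estimator loses a logarithm of the volume.

**Theorem 6.1 (General Upper Bound).** *Under Abstractions 4.1 and 4.2, for $m$ sufficiently large and $1\le N\le m$,*

$$
R_{\mathscr C}(m,N)\le C\,\frac{\log(2\rho_*\Gamma(\rho_*))}{\rho_*}.
$$

Hence every class of subexponential growth can be learned to any fixed accuracy from $O(m/\log m)$ samples, with a constant depending on the class and the accuracy. For subgraphs of $\mathbb Z^d$, the risk at $N=m$ is $(\log m)^{-1/(d+2)}$ up to a factor $O(\log\log m)$.

The extra factor cannot be removed for all classes.

**Theorem 6.2 (No Saving in the Worst Case).** *Let $\mathscr C$ be the class of graphs of degree at most three. For $m$ sufficiently large and all $N\ge1$,*

$$
R_{\mathscr C}(m,N)\asymp\min\{1,\sqrt{m/N}\}.
$$

Graphs and forests of degree at most three have the same growth function. The graphs attain the upper bound of Theorem 6.1, and the forests attain the lower bound of Theorem 5.1.

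## 7. Conclusion and Outlook

A world can be learned up to isomorphism while most of its relations remain unobserved. For bounded-degree classes that exclude a minor, the optimal error is the reciprocal of a radius determined by volume growth.

Our sharp rates do not cover unbounded degrees or $N\gg m$. The lower bound of Theorem 5.1 uses weights with unbounded range ratio, so bounding that ratio may allow faster rates. For $\mathbb Z^d$ with $d\ge3$, we do not know whether the factor $\log\log m$ can be removed.

## A. Proof

### A.1. Two Analytic Lemmas

Both bounds use Fourier analysis in the square root of a Poisson mean.

**Lemma A.1.** *For integers $j\ge0$, let*

$$
p_j(t)=\frac{e^{-t^2}t^{2j}}{j!},\qquad h_j(\omega)=\sum_{i=0}^j\frac{(-\omega^2)^i\,j!}{(2i)!\,(j-i)!}.
$$

*If $X\sim\mathrm{Poi}(t^2)$, then $\mathbb E\,h_X(\omega)=\cos(\omega t)$. Moreover,*

$$
|h_j(\omega)|\le\sqrt{2j+1}\,e^{\omega^2/8},\qquad |\hat p_j(\omega)|\le\sqrt\pi\,e^{-\omega^2/8}.
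$$

*Proof.* The $i$-th factorial moment of $X$ is $t^{2i}$, which gives the identity.

Let $H_n$ be the physicists' Hermite polynomial, and put $\beta_j=\binom{2j}{j}4^{-j}\in[\frac1{2j+1},1]$. The explicit formula for $H_{2j}$ gives $h_j(\omega)=(-1)^j\frac{j!}{(2j)!}H_{2j}(\omega/2)$. Differentiating the Fourier transform of $e^{-t^2}$ gives $\hat p_j(\omega)=\sqrt\pi\,\beta_jh_j(\omega)e^{-\omega^2/4}$.

Indritz (1961) proved that $|H_n(x)|\le\sqrt{2^nn!}\,e^{x^2/2}$ for real $x$. Thus $|h_j(\omega)|\le\beta_j^{-1/2}e^{\omega^2/8}$, and both bounds follow. ∎

Fix the probability density $f(u)\propto(\sin(u/2)/u)^6$. It is even, is maximal at zero, and satisfies $f(u)\lesssim(1+|u|)^{-6}$. Its Fourier transform is supported on $[-3,3]$.

**Lemma A.2.** *For $0<\epsilon\le1$ and $y\in\mathbb R$, let $\nu_{\epsilon,y}$ give mass $\epsilon f(u)$ to each $u\in y+\epsilon\mathbb Z$. Its Fourier transform equals $\hat f$ on $[-\pi/\epsilon,\pi/\epsilon]$. It is a probability measure with the same second moment as $f$ and fourth moment at most $C$.*

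*Proof.* By Poisson summation, the transform at $\xi$ is $\sum_{l\in\mathbb Z}e^{-2\pi ily/\epsilon}\hat f(\xi+2\pi l/\epsilon)$. Only $l=0$ contributes on the stated interval. The decay of $f$ bounds the fourth moment. The mass and second moment are read off at $\xi=0$. ∎

A related use of discrete laws that imitate a smooth one appears in Diakonikolas et al. (2017).

### A.2. Proof of Theorem 5.1

Put $s=\Gamma(\rho_*)$ and $\epsilon=c_1/\rho_*$, where $c_1\le1$ is a small constant chosen in Step 3. Minimality of $\rho_*$ gives $\rho_*\le1+\sqrt{\log m}$ and $s\le\Delta^2\log m$.

**Step 1: Two priors.** Take a ball $B=B_{\rho_*}(e_0)$ with $s$ hyperedges, and a breadth-first spanning tree of its line graph rooted at $e_0$. Let $t_e$ count the descendants of $e$, including $e$. Then $\sum_et_e\le\rho_*s$. The world consists of $\lfloor m/s\rfloor$ disjoint copies of $B$, called blocks.

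Let $q>2^{24}$ be a constant prime, chosen in Step 2, and let $b=\lfloor s/24\rfloor$. There is a linear code $\Lambda\subseteq\mathbb F_q^B$ with $|\Lambda|\le q^{s/12}$ such that any $b$ coordinates of a uniform codeword are independent and uniform.

Indeed, for $b=0$ take the zero code. Otherwise follow Varshamov's greedy argument and choose $s$ columns in $\mathbb F_q^{\lfloor s/12\rfloor}$, any $b$ of which are linearly independent. Each choice must avoid at most $2^sq^{b-1}<q^{\lfloor s/12\rfloor}$ vectors. Take the row space.

For $\sigma\in\mathbb F_q^B$, the prior $\Pi_\sigma$ weights the blocks independently. In each block, draw $\theta$ uniformly from $\sigma+\Lambda$, draw $u_e\sim\nu_{\epsilon,\epsilon\theta_e/q}$ independently given $\theta$, and assign the weights

$$
x_e=\epsilon t_e+u_e^2.
$$

By Lemma A.2, the total weight $W$ has a mean $Z\asymp m$ that does not depend on $\sigma$, and variance $O(ms)$. We normalize in Step 4.

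**Step 2: Separation.** Let $\mathcal S$ be the set of weighted hypergraphs that $\Pi_0$ can produce. For $e\in B$ and $z\in\mathbb F_q$, put

$$
S(e,z)=\{\epsilon t_e+v^2:\ v\in\epsilon(\mathbb Z+z/q)\}.
$$

Call a weighted block *imitable* if there exist a subtree $P$ containing the root, an adjacency-preserving injection $\pi:P\to B$, a word $\theta'\in\Lambda$, and a set $P'\subseteq P$ with $|P'|\ge s/2$, such that

$$
\operatorname{dist}\big(x_e,\,S(\pi e,\theta'_{\pi e})\big)\le\epsilon/q\quad\text{for all }e\in P'.\tag{1}
$$

We claim that a block that is not imitable contributes at least $\epsilon s/(4q)$ to the distance from any member of $\mathcal S$, under any node permutation.

Suppose it contributes less. Call $e$ *lost* if its image is not a hyperedge. A lost hyperedge costs at least $\epsilon t_e$. So the set $P$ of hyperedges that are not lost and have no lost ancestor has at least $3s/4$ elements. Node permutations preserve intersections, so $P$ maps into a single block. Fewer than $s/4$ of its hyperedges have weight error above $\epsilon/q$. This gives (1) and proves the claim.

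Now choose $\sigma$ uniformly. Averaged over $\sigma$, the $u_e$ in one block are independent, with masses $(\epsilon/q)f(u)$ on $(\epsilon/q)\mathbb Z$. We bound the probability of one inequality in (1). Put $Q=q^{1/3}$.

- The event $|u_e|\notin[1/Q,Q]$ has probability $O(1/Q)$.
- Otherwise, the relevant points of $S(\pi e,\theta'_{\pi e})$ lie in a fixed interval of length $O(Q^2)$, so there are $O(Q/\epsilon)$ of them.
- In this range, consecutive values of $u_e^2$ differ by at least $2\epsilon/(qQ)$. Each relevant point therefore accounts for $O(Q)$ values of $u_e$, each of mass $O(\epsilon/q)$.

The probability is thus $O(1/Q+Q^2/q)=O(q^{-1/3})$.

There are at most $3^s$ pairs $(P,P')$, and at most $s\Delta^{2s}$ maps $\pi$ for each. A block is therefore imitable with probability at most

$$
(6\Delta^2)^s\,q^{s/12}\,(Cq^{-1/3})^{s/2}\le0.01,
$$

once $q$ is large in terms of $\Delta$. Fix a $\sigma$ for which this probability is at most $0.01$. By Markov's inequality, with probability at least $0.98$ under $\Pi_\sigma$, at least half the blocks are not imitable. In that case, for a constant $\gamma>0$,

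$$
d_\cong(\mathcal H/Z,\ \mathcal S/Z)\ge4\gamma\epsilon.\tag{2}
$$

**Step 3: Indistinguishability.** Let $\lambda=100N/Z\lesssim1$, and observe independent counts $\mathrm{Poi}(\lambda x_e)$. The terms $\epsilon t_e$ add independent noise with the same law under both priors, so we may omit them when bounding total variation. Put $k=1/(\lambda\epsilon^2)$. Since $N\le m$ and $\rho_*^2s\ge N\log m/m$,

$$
k\ge c/c_1^2,\qquad ks\ge (c/c_1^2)\log m.\tag{3}
$$

Let $P_z$ be the law of $\mathrm{Poi}(\lambda u^2)$ with $u\sim\nu_{\epsilon,\epsilon z/q}$, so that $P_z(j)=\mathbb E\,p_j(\sqrt\lambda u)$. Fourier inversion and Lemmas A.1 and A.2 give

$$
|P_z(j)-P_{z'}(j)|\lesssim\int_{|\omega|>\pi\sqrt k}e^{-\omega^2/8}d\omega\lesssim e^{-k}.
$$

Each $P_z$ has mean $O(1)$. Summing over $j\le e^{k/2}$ and applying Markov's inequality to the tails gives $\|P_z-P_{z'}\|_1\le Ce^{-k/2}$.

Write $P_z=\bar P+E_z$, where $\bar P$ is the average over $z$. Expand the law $\mathbb E_\theta\bigotimes_e(\bar P+E_{\theta_e})$ of one block. Terms with between $1$ and $b$ factors $E_{\theta_e}$ vanish, because those coordinates of $\theta$ are independent and uniform. Under either prior, the $\ell_1$ distance of this law from $\bar P^{\otimes s}$ is therefore at most

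$$
2^s(Ce^{-k/2})^{s/24}\le m^{-2},
$$

by (3) with $c_1$ small. Summing over blocks, the two laws of the data have total variation distance at most $1/m$.

**Step 4: Reduction.** Suppose a learner has risk at most $\gamma\epsilon/100$. With probability $1-o(1)$ we have $|W-Z|\le m^{2/3}$, and then $d(\mathcal H/W,\mathcal H/Z)=o(\epsilon)$. On this event, the Poisson sample has at least $N$ points with probability at least $0.97$. Its first $N$ points, in random order, are independent samples from $\mathcal H/W$.

Run the learner on them, and test whether its output is within $2\gamma\epsilon$ of $\mathcal S/Z$. By (2) and Markov's inequality, this distinguishes $\Pi_0$ from $\Pi_\sigma$ with error at most $0.1$ under each. This contradicts Step 3. ∎

### A.3. Proof of Theorems 5.3 and 6.1

We first construct a random rounding whose probabilities can be estimated without bias.

**Lemma A.3 (Rounding).** *Let $k\ge1$ and $A=\lceil2e^{2k}\rceil$. There are functions $g_0,\dots,g_A:\mathbb Z_{\ge0}\to\mathbb R$ with $\sum_ag_a\equiv1$ and $g_a(0)=0$ for $a\ge1$, such that the following holds for all $0\le x\le e^{3k}$ and $X\sim\mathrm{Poi}(x)$. The numbers $G_x(a)=\mathbb E\,g_a(X)$ form a probability distribution, and*

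$$
\sum_aG_x(a)\Big|\frac{a^2}k-x\Big|\lesssim\frac1k+\sqrt{\frac xk},\qquad \mathbb E\Big(\sum_a|g_a(X)|\Big)^2\le e^{Ck}.
$$

*Proof.* Put $y=\sqrt{kx}$. Draw an integer $i$ with probability $f(i-y)$, as Lemma A.2 permits, and set $a=|i|$. Reset $a$ to zero if $a>A$. Independently, also reset it to zero with probability $f(y)/f(0)$. Let $G_x$ be the resulting law.

We have $\mathbb E|i^2-y^2|\lesssim1+y$. The first reset does not increase the error, since $A\ge2y$. The second adds at most $y^2f(y)/f(0)\lesssim1$. Dividing by $k$ gives the first bound.

For $1\le a\le A$,

$$
G_x(a)=\Big(1-\frac{f(y)}{f(0)}\Big)\big(f(a-y)+f(a+y)\big).
$$

By Fourier inversion, each factor is a signed mixture of the functions $\cos(\xi y)$ with $|\xi|\le3$, of total variation $O(1)$. Hence

$$
G_x(a)=\int\cos(\omega\sqrt x)\,d\mu_a(\omega),
$$

where $\mu_a$ is supported on $|\omega|\le6\sqrt k$ and has total variation $O(1)$.

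Define $g_a(j)=\int h_j\,d\mu_a$ and $g_0=1-\sum_{a\ge1}g_a$. Lemma A.1 gives $\mathbb E\,g_a(X)=G_x(a)$. In particular, $g_a(0)=G_0(a)=0$ for $a\ge1$. It also gives $|g_a(j)|\lesssim\sqrt{2j+1}\,e^{9k/2}$ for $a\ge1$, which implies the second bound. ∎

**Lemma A.4 (Local Partition).** *Attach independent random seeds to all nodes and potential hyperedges. For each $\rho\ge1$, there is a rule that deletes hyperedges from any weighted member of $\mathscr C$, with the following properties. Call the remaining components pieces.*

1. *Whether $e$ is deleted, and its piece if it is not, are determined by the weighted ball $B_\rho(e)$ and its seeds. The piece lies in this ball.*
2. *The expected deleted fraction of the weight is at most $C\eta$. Here $\eta=1/\rho$ under Assumption 5.2, and $\eta=\log(2\rho\Gamma(\rho))/\rho$ in general.*

*Proof.* If $\rho$ is below a constant, delete everything. Otherwise we partition the incidence graph, giving each incidence the weight of its hyperedge, and delete every hyperedge that has a cut incidence. It suffices to bound the cut fraction of the incidence weight. Seeds supply all coins and break all ties.

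*With an excluded minor.* We use two published facts about $K_r$-minor-free graphs.

- They have orientations with out-degrees at most some $\alpha=\alpha(r)\ge1$, by Mader's bound on their average degree.
- For every $T\ge1$, they have a random partition into parts inducing connected subgraphs of diameter at most $T$, in which each edge is cut with probability at most $C_r/T$ (Abraham et al., 2019). In particular, some such partition cuts at most a fraction $C_r/T$ of any given edge weights.

Put $\beta=1/(8\alpha)$ and start from singletons. In round $j=0,1,\dots$, each part tosses a fair coin. Each tails part selects the neighboring part to which it has the greatest total weight, and joins it if that part is heads.

The contracted graph is $K_r$-minor-free, so these greatest weights, summed over all parts, are at least $1/\alpha$ of the cut weight. Merging therefore removes at least a fraction $1/(4\alpha)=2\beta$ of the cut weight in expectation.

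Next split each resulting part using the second fact with $T=C_r/(\beta(1-\beta)^j)$. By induction, the expected cut fraction after the round is at most

$$
(1-2\beta)(1-\beta)^j+\beta(1-\beta)^j=(1-\beta)^{j+1}.
$$

Each merged part is a star of old parts, so round $j$ extends the radius of dependence by $O((1-\beta)^{-j})$. These radii form a geometric series. We can therefore run until $(1-\beta)^j\asymp1/\rho$ while preserving property 1.

*In general.* Let $T=\lfloor\rho/10\rfloor$ and $p=\min\{1,\log(2\rho\Gamma(\rho))/T\}$. Each vertex $z$ draws a radius $T_z\le T$ with $\Pr(T_z\ge i)=(1-p)^i$ for $0\le i\le T$. Each vertex joins the first $z$, in seed order, whose ball of radius $T_z$ contains it. Property 1 holds by construction.

Fix an edge, and consider the first ball that meets it. If the center is at distance less than $T$ from the edge, the ball contains both ends except with conditional probability $p$, by memorylessness. The probability that any center at distance exactly $T$ reaches the edge is $O(\Gamma(\rho)(1-p)^T)=O(1/\rho)$. This proves property 2. ∎

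We now prove the theorems. They are trivial if $\rho_*=1$. Otherwise put

$$
\rho=\rho_*-1,\qquad s=\Gamma(\rho),\qquad k=\frac{c_2\log m}{s},
$$

where $c_2$ is a small constant chosen in Step 3. Since $\rho^2s<N\log m/m\le\log m$, for large $m$ we have

$$
k\ge c_2\rho^2m/N,\qquad N/\rho\ge m/\log m,\qquad k\ge\log\log m.\tag{4}
$$

For the last inequality, either $s\le\sqrt{\log m}$, or $s\le\Delta^{2\rho}$ forces $\rho\gtrsim\log\log m$ and the first inequality applies.

Let $x_e=Nw(e)/4$. From $D$, simulate two independent arrays of independent counts $X_e,X'_e\sim\mathrm{Poi}(x_e)$. This fails with probability at most $e^{-cN}$. We estimate the hypergraph with weights $x$ and normalize at the end. Normalizing at most doubles the relative error, and it keeps the loss at most $2$ on failure events.

**Step 1: Heavy hyperedges.** Draw $U$ uniformly from $[k,2k]$, and call $e$ *heavy* if $\log(1+X'_e)>U$. Output the heavy hyperedges with weights $X_e$. Their expected number is at most $N/(e^k-1)$. By Cauchy–Schwarz, their expected total error is $O(Ne^{-k/2})$.

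Discard every other hyperedge that meets a heavy one. For distinct $e,e'$,

$$
x_e\Pr(e\text{ not heavy},\ e'\text{ heavy})\le\frac{x_e}k\,\mathbb E\log^+\frac{1+X'_{e'}}{1+X'_e}\le\frac{x_e}k\,\mathbb E\frac{X'_{e'}}{1+X'_e}\le\frac{x_{e'}}k.
$$

So the expected discarded weight is $O(N/k)$.

Let $\mathcal E$ be the set of true hyperedges disjoint from all heavy ones. The learner can tell which observed hyperedges belong to $\mathcal E$. By (4) and a Poisson tail bound, every $e\in\mathcal E$ has $x_e\le e^{3k}$, except with probability $me^{-c\log^3m}$. We work on this event, conditionally on $X'$ and $U$.

**Step 2: An ideal collection of pieces.** For the analysis only, draw independent labels $a_e\sim G_{x_e}$ for $e\in\mathcal E$. Give $e$ the weight $a_e^2/k$, removing it if $a_e=0$. By Lemma A.3 and (4), the expected change in $d$ is

$$
O\big(m/k+\sqrt{mN/k}\big)=O(N/\rho).
$$

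Apply Lemma A.4 to the rounded hypergraph. The expected deleted weight is $O(N\eta)$. What remains is determined up to isomorphism by the numbers $n_\tau(\mathbf a)$ of pieces of each weighted isomorphism type $\tau$.

A piece has at most $s$ hyperedges. Since $s\le\log m\le e^k$, the number of types is at most $((\Delta s+1)^\Delta(A+1))^s\le e^{Cks}$. Each type has total weight at most $sA^2\le e^{Cks}$.

**Step 3: Estimating the numbers of pieces.** Condition also on the seeds, and define

$$
\tilde n_\tau=\sum_{\mathbf a\in\{0,\dots,A\}^{\mathcal E}}n_\tau(\mathbf a)\prod_{e\in\mathcal E}g_{a_e}(X_e).
$$

Such signed inverses of a noise channel are familiar from population recovery (Dvir et al., 2012).

If $X_e=0$, only $a_e=0$ contributes, with factor one. So $\tilde n_\tau$ can be computed from the observed hyperedges and their seeds, without knowing $\mathcal E$. By independence, $\mathbb E\,\tilde n_\tau=\mathbb E\,n_\tau(\mathbf a)$.

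Write $n_\tau=\sum_eF_e$, where $F_e$ is the indicator that $e$ lies in a piece of type $\tau$, divided by the number of hyperedges of $\tau$. Deleting hyperedges only increases distances. Hence $F_e$ depends only on the labels in the ball $B_\rho(e)$ of $\mathcal E$. Summing out the other labels with $\sum_ag_a=1$ gives

$$
\tilde n_\tau=\sum_e\tilde F_e,\qquad \tilde F_e=\sum_{\mathbf a\text{ on }B_\rho(e)}F_e(\mathbf a)\prod_{e'\in B_\rho(e)}g_{a_{e'}}(X_{e'}).
$$

Lemma A.3 gives $\mathbb E\tilde F_e^2\le e^{Cks}$. Each ball shares a hyperedge with at most $s^2$ balls, and terms whose balls share none are independent. Thus

$$
\operatorname{Var}\tilde n_\tau\le ms^2e^{Cks},\qquad\operatorname{Var}n_\tau(\mathbf a)\le ms^2.
$$

Round $\tilde n_\tau$ to the nearest nonnegative integer, which at most doubles its distance from $n_\tau(\mathbf a)$. Output that many copies of $\tau$ on fresh nodes. The expected $d_\cong$ distance from the ideal collection is at most

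$$
2\sum_\tau\operatorname{weight}(\tau)\,\mathbb E|\tilde n_\tau-n_\tau(\mathbf a)|\le\sqrt m\,e^{C'ks}.
$$

The constant $C'$ does not depend on $c_2$. Choosing $c_2=1/(6C')$ makes this bound $m^{2/3}$.

**Step 4: Total error.** Adding the three steps and using (4), the expected error before normalization is

$$
O\big(N/k+N/\rho+N\eta+m^{2/3}\big)=O(N\eta).
$$

Dividing by $N/4$ and using $\rho_*/2\le\rho\le\rho_*$ proves both theorems. ∎

### A.4. Proof of Theorem 6.2

The empirical hypergraph has expected error at most $\min\{2,\sqrt{m/N}\}$. For the lower bound, we use expansion to limit what a renaming can do, in the spirit of Goldreich & Wigderson (2021).

There is $h>0$ such that, for every large even $n$, some cubic graph on $n$ nodes has at least $h|S|$ edges leaving each set $S$ of at most $n/2$ nodes (Bollobás, 1988). Take one with $M\in[m/2,m]$ edges. For a small constant $c_3\le1/4$, deleting any $c_3M$ edges leaves a component with at least $3M/4$ edges.

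Let $q=10^4$ and $\epsilon=\frac1{2q}\min\{1,\sqrt{M/N}\}$. For $\theta\in\{0,\dots,q-1\}^M$, let $\mathcal H_\theta$ have weights $1+\epsilon\theta_e$. Restrict $\theta$ to the set $\Theta$ of vectors with the most common coordinate sum. Then $|\Theta|\ge q^M/(qM)$, and all these graphs have the same total weight $W\le2M$.

Suppose $d_\cong(\mathcal H_\theta,\mathcal H_{\theta'})<c_3\epsilon M$. Under an optimal permutation, fewer than $c_3M$ edges map to non-edges. So a connected set $P$ of at least $3M/4$ edges maps to edges. A subset $P'\subseteq P$ of at least $M/2$ edges keeps its weights exactly.

There are at most $3^M$ pairs $(P,P')$, and at most $M4^M$ adjacency-preserving injections of each $P$. Given $\theta'$, this leaves at most $24^Mq^{M/2}$ choices of $\theta$. By the triangle inequality, every open $d_\cong$-ball of radius $c_3\epsilon M/2$ therefore contains at most a fraction $e^{-M}$ of $\Theta$.

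Draw $\theta$ uniformly from $\Theta$ and sample from $\mathcal H_\theta/W$. One sample has Kullback–Leibler divergence at most $(q\epsilon)^2$ from the uniform law on the edges. Hence $I(\theta;D)\le N(q\epsilon)^2\le M/4$. By Fano's inequality, any learner has error below $c_3\epsilon M/(2W)$ with probability at most

$$
\frac{M/4+\log2}{M}\le\frac12.
$$

Its risk is therefore at least $c_3\epsilon/8\gtrsim\min\{1,\sqrt{m/N}\}$. ∎
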